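\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathdots}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Gl}{\mathbf{Gl}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bl}{\mathfrak{b}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\im}{im}

\title{Generic canonical forms for nilpotent\\ $R_n$-normal and $J_{2m}$-normal matrices}
\author{Claude}
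\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be a nonsingular Hermitian matrix with $p$ positive and $q$ negative eigenvalues. A complex matrix $A$ is $B$-normal if it commutes with $B^{-1}A^HB$. We prove that, among the nilpotent $B$-normal matrices, those with exactly $\max\{1,|p-q|\}$ Jordan blocks form an open and dense subset. For the perplectic scalar product it follows that a generic nilpotent normal matrix has a triangular Toeplitz canonical form with $n-1$ real parameters. A corresponding form holds for the symplectic scalar product. With two prescribed eigenvalues, in contrast, a generic semialgebraic form may need at least $n^2/36$ real parameters. We also obtain a real version of Brian\c{c}on's theorem: the ideal of a real analytic map germ $(\RR^2,0)\to(\RR^2,0)$ of finite multiplicity is a limit of real curvilinear ideals of the same colength at the origin if and only if the germ has degree $0$ or $\pm1$.
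\end{abstract}

\section{Introduction}\label{s:intro}

A matrix $B=\pm B^H\in\Gl_n(\CC)$ gives rise to the indefinite scalar product $[u,v]=u^HBv$ and to the adjoint $A^\star=B^{-1}A^HB$. One calls $A\in\MM_n(\CC)$
\begin{enumerate}
\item[(a)] $B$-selfadjoint if $A^\star=A$,
\item[(b)] $B$-unitary if $A^\star A=I_n$,
\item[(c)] $B$-normal if $A^\star A=AA^\star$.
\end{enumerate}
The perplectic and the symplectic scalar product belong to
\[
R_n=\begin{bmatrix}&&1\\&\iddots&\\1&&\end{bmatrix}
\qquad\text{and}\qquad
J_{2m}=\begin{bmatrix}&I_m\\-I_m&\end{bmatrix},
\]
and their unitary matrices are called perplectic and symplectic.

The classification of $B$-normal matrices under $B$-unitary similarity contains that of commuting pairs under similarity \cite{GR1}, so a complete list of canonical forms is out of reach. De la Cruz and Saltenberger \cite{CS1} therefore looked for \emph{generic} forms, valid on an open and dense subset. They reduced diagonalizable $R_n$-normal matrices to $X$-form, in which only the diagonal and the anti-diagonal are occupied, and diagonalizable $J_{2m}$-normal matrices to a form with four diagonal blocks. These forms are generic because multiple eigenvalues can be split by small normal perturbations \cite{CS1,CS2}.

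Here we ask what is generic \emph{when the eigenvalues are not allowed to move}. The basic case is that of a single eigenvalue, which may be taken to be zero. The Jordan block of size $n$ is $R_n$-normal. Is every nilpotent $R_n$-normal matrix a limit of nilpotent $R_n$-normal matrices with one Jordan block?

Without a scalar product, the corresponding question has a well-known answer. Brian\c{c}on \cite{Br} proved that every ideal of finite colength in $\CC[[x,y]]$ is a limit of curvilinear ideals, and Granger \cite{Gra} showed that the order of an ideal can be lowered one step at a time. Baranovsky \cite{Bar} deduced from Brian\c{c}on's theorem that the variety of commuting nilpotent complex pairs is irreducible. Direct proofs are due to Basili \cite{Bas} and Premet \cite{Pr}. Nilpotent $B$-normal matrices are the points of a \emph{real form} of this variety, and irreducibility does not decide which singular real points are limits of generic real points. Indeed, Iarrobino \cite[\S5B]{Ia} found that Brian\c{c}on's theorem fails over $\RR$; see also \cite[Sec.\,2]{BI} and the introduction of \cite{Pr}. We know of no earlier result that determines when the real approximation is possible.

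We show that the signature is the only obstruction. If $B$ is Hermitian with inertia $(p,q)$, a generic nilpotent $B$-normal matrix has exactly
\[
\rho(B):=\max\{1,|p-q|\}
\]
Jordan blocks (Theorem \ref{thm:main}). So the answer to our question is yes, and up to congruence and a scalar factor the scalar products with this property are exactly the two considered in \cite{CS1}.

The first step of the proof exchanges the members of a commuting pencil, as in \cite{Bar,Bas,Pr}, and uses a signed version of the stable partitions of \cite{BI}. Two further steps take the place of the complex dimension arguments. A concavity argument on the circle of real directions in the pencil shows that Jordan blocks of neighbouring sizes carry equal signs. An explicit rank-one perturbation of a matrix of power series then deals with blocks whose sizes are far apart.

Section \ref{s:basics} collects the tools. Section \ref{s:perp} contains the main theorem and the Toeplitz form for $R_n$ (Theorem \ref{thm:toeplitz}). Several prescribed eigenvalues are treated in Section \ref{ss:spectrum} and real map germs in Section \ref{ss:germs}. The symplectic form is derived in Section \ref{s:symp}, and Section \ref{s:conc} concludes.

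\section{Basic definitions and notation}\label{s:basics}

Until Section \ref{s:symp}, $B\in\Gl_n(\CC)$ is Hermitian with inertia $(p,q)$ and signature $p-q$. All topologies are Euclidean. We write $\cN_0(B)$ for the set of nilpotent $B$-normal matrices and $\cC(B)$ for the set of pairs $(S,K)$ of commuting, nilpotent, $B$-selfadjoint matrices. The formulas
\[
S_A=\tfrac12(A+A^\star),\qquad K_A=\tfrac i2(A-A^\star),\qquad A=S_A-iK_A
\]
give a homeomorphism between $\cN_0(B)$ and $\cC(B)$. The number of Jordan blocks of a nilpotent matrix $A$ is $\bl(A)=\dim\ker A$. The function $\bl$ is upper semicontinuous, and on a pencil $\alpha S+\beta K$ it takes its minimal value for all but finitely many complex ratios $\alpha:\beta$.

We need the nilpotent case of the canonical form in \cite[Thm.\,5.1.1]{GLR}.

\begin{theorem}\label{thm:glr}
Let $S$ be nilpotent and $B$-selfadjoint, with Jordan blocks of sizes $n_1,\dots,n_r$. There are vectors $f_1,\dots,f_r$ with $S^{n_a}f_a=0$ and signs $s_a=\pm1$ such that the $S^jf_a$, $0\le j<n_a$, form a basis and
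\[
[S^jf_a,S^kf_b]=\begin{cases}s_a&\text{if $a=b$ and $j+k=n_a-1$,}\\0&\text{otherwise.}\end{cases}
\]
\end{theorem}

The signature is the sum of the signs of the blocks of odd size. Therefore
\begin{equation}\label{eq:lower}
\bl(S)\ge\rho(B),
\end{equation}
with equality if and only if $r=1$ or all blocks have odd size and the same sign.

Let $W_m$ be the span of the $f_a$ with $n_a=m$. It carries the nondegenerate form $\langle u,v\rangle_m=[u,S^{m-1}v]$ and may be identified with $\ker S^m/(\ker S^{m-1}+S\ker S^{m+1})$. A $B$-selfadjoint matrix $K$ commuting with $S$ thus induces a selfadjoint map $K_m$ on each $W_m$. It is standard that $K$ is nilpotent if and only if all $K_m$ are; see \cite[Lem.\,2.3]{Bas}.

We call $S$ \emph{stable} if no two block sizes differ by exactly one and blocks of equal size have equal signs. We call $(S,K)\in\cC(B)$ \emph{minimal} if $\bl(S')\ge\bl(S)$ for all nearby $(S',K')\in\cC(B)$. By semicontinuity this means that $\bl(S')$ is constant near $(S,K)$, and the minimal pairs form an open and dense subset of $\cC(B)$.

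\subsection{Basic properties of power series presentations}

Let $\cO=\CC\{x\}$ be the ring of convergent power series. We write $\ord$ and $\Res$ for order and residue at $x=0$, and $e_1,\dots,e_r$ for the unit vectors. For a matrix $F$ of Laurent series put $F^\dagger(x)=F(\bar x)^H$. For $F\in\MM_r(\cO)$ put $\coker F=\cO^r/F\cO^r$; its dimension is $\ord\det F$.

A \emph{presentation} is a pair $G,Y\in\MM_r(\cO)$ with
\[
\det G\not\equiv0,\qquad G^\dagger=G,\qquad Y^\dagger G=GY .
\]
The space $V(G)=G^{-1}\cO^r/\cO^r$ carries the nondegenerate Hermitian form $\Res u^\dagger Gv$. Multiplication by $x$ and by $Y$ gives two commuting selfadjoint maps on it. Multiplication by $G$ identifies $V(G)$ with $\coker G$ and turns $Y$ into $Y^\dagger$. We say that $(G,Y)$ \emph{presents} $(S,K)$ if some isometry $\CC^n\to V(G)$ carries $(S,K)$ to $(x,Y)$.

\begin{lemma}\label{lem:cont}
Let $(G,Y)$ present $(S,K)\in\cC(B)$, and let $(G_\varepsilon,Y_\varepsilon)$ be presentations that converge coefficientwise to $(G,Y)$ as $\varepsilon\to0$. Assume that $\ord\det G_\varepsilon\ge n$ and that $Y_\varepsilon$ is nilpotent on $V(G_\varepsilon)$. Then, for small $\varepsilon$, they present pairs in $\cC(B)$ that converge to $(S,K)$.
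\end{lemma}

\begin{proof}
The coefficient of $x^n$ in $\det G$ is nonzero. Hence $\ord\det G_\varepsilon=n$ for small $\varepsilon$, and $G_\varepsilon^{-1}\to G^{-1}$ coefficientwise. Let $G^{-1}u_1,\dots,G^{-1}u_n$, with $u_a\in\cO^r$, correspond to the standard basis of $\CC^n$. The three matrices with entries
\[
\Res u_a^\dagger G_\varepsilon^{-1}u_b,\qquad \Res u_a^\dagger xG_\varepsilon^{-1}u_b,\qquad \Res u_a^\dagger Y_\varepsilon G_\varepsilon^{-1}u_b
\]
converge to $B$, $BS$ and $BK$. So the $G_\varepsilon^{-1}u_a$ form a basis of $V(G_\varepsilon)$ with Gram matrix $B_\varepsilon\to B$, in which the matrices of $x$ and $Y_\varepsilon$ tend to $S$ and $K$. The $B$-selfadjoint matrix $P_\varepsilon=(B^{-1}B_\varepsilon)^{1/2}$ tends to $I_n$ and satisfies $P_\varepsilon^HBP_\varepsilon=B_\varepsilon$. Conjugation by $P_\varepsilon$ gives the required pairs.
\end{proof}

\section{A canonical form for nilpotent $R_n$-normal matrices}\label{s:perp}

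Our aim is to prove that $\bl(S)=\rho(B)$ for every minimal pair. We begin with two lemmas on stability. The first is a version with signs of \cite[Lem.\,1.9]{BI}.

\begin{lemma}\label{lem:unstable}
Let $(S,K)\in\cC(B)$, where $S$ is not stable. Then there are matrices $K'$ arbitrarily close to $K$ with $(S,K')\in\cC(B)$ and $\bl(K')<\bl(S)$.
\end{lemma}

\begin{proof}
We choose vectors $f,g$ and a sign $s$ in one of two ways.
\begin{enumerate}
\item[(i)] If $n_a=n_b+1$ for some $a,b$, take $f=f_a$, $g=f_b$ and $s=s_as_b$.
\item[(ii)] Otherwise some $W_m$ is indefinite. There is a neutral vector $g\neq0$ in $\ker K_m$: take any neutral vector if $K_m=0$, and a vector in $\ker K_m\cap\im K_m$ if not. Choose a neutral $f\in W_m$ with $\langle g,f\rangle_m=1$, and let $s=1$.
\end{enumerate}
The Jordan chains of $f$ and $g$ span a nondegenerate $S$-invariant subspace $V'$. Define $M$ on $V'$ by $MS^jf=S^jg$ and $MS^jg=sS^{j+1}f$, and let $M=S$ on the orthogonal complement. The scalar products in Theorem \ref{thm:glr} show that $M$ is selfadjoint. It commutes with $S$ and is a single nilpotent Jordan block on $V'$, so $\bl(M)=\bl(S)-1$.

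All induced maps $M_l$ vanish, except that $M_m=\langle g,\cdot\rangle_m\,g$ in case (ii). In that case $K_m+tM_m$ annihilates $g$ and agrees with $K_m$ modulo $g$, so it is nilpotent. Thus $(S,K+tM)\in\cC(B)$ for all real $t$, and $\bl(K+tM)\le\bl(M)$ for all but finitely many $t$.
\end{proof}

With the notation of Theorem \ref{thm:glr}, put
\[
\Sigma=\diag(s_a),\qquad D=\diag(x^{n_a/2}),\qquad G=D\Sigma D=\diag(s_ax^{n_a}).
\]
Formulas with half-integer powers are read for small $x>0$. We identify $\CC^n$ with $V(G)$ through the isometry $S^jf_a\mapsto x^{j-n_a}e_a$. Let $V_j$ be the span of the $S^kf_a$ with $2k+1-n_a=j$. Then $V_j$ is paired nondegenerately with $V_{-j}$ and is orthogonal to all other $V_l$. We write $V_{>j}$ and $V_{\le j}$ for the corresponding sums. Finally, let $\mathcal T$ be the space of all $\Theta\in\MM_r(\CC)$ with $\Theta_{ab}=0$ unless $n_a-n_b\in\{0,\pm2\}$.

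\begin{lemma}\label{lem:graded}
Let $(S,K)\in\cC(B)$, where $S$ is stable.
\begin{enumerate}
\item[(a)] The pair has a presentation $(G,Y)$ with
\begin{equation}\label{eq:theta}
DYD^{-1}=x\Theta+O(x^{3/2}),\qquad \Theta\in\mathcal T,\qquad \Sigma\Theta\text{ Hermitian}.
\end{equation}
\item[(b)] Take any such presentation. Let $L=\alpha S+\beta K$ with $\alpha,\beta\in\RR$, and let $\ell\ge0$. The Gram matrix $Q_\ell(\alpha,\beta)$ of the form $[u,L^\ell v]$ on $V_{-\ell}$ is the principal submatrix of $\Sigma(\alpha I+\beta\Theta)^\ell$ on the indices $a$ with $n_a\in\{\ell+1,\ell+3,\dots\}$. Moreover,
\begin{equation}\label{eq:rank}
\rank L^\ell\le\rank S^\ell-\dim\ker Q_\ell(\alpha,\beta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define
\[
Y_{ab}=s_a\sum_{0\le j<\min\{n_a,n_b\}}[f_a,S^jKf_b]\,x^{n_b-j-1}.
\]
Then $Y$ is a polynomial and $(GY)^\dagger=GY$. The scalar product of $x^{-n_a}e_a$ with $x^jYx^{-n_b}e_b$ equals $[f_a,S^jKf_b]$, so $Y$ induces $K$. The exponents in the $(a,b)$ entry of $DYD^{-1}$ lie in $|n_a-n_b|/2+\mathbb N_0$. If $n_a=n_b=m$, the constant term is an entry of $K_m$. It vanishes because $K_m$ is nilpotent and selfadjoint on a definite space. Since $|n_a-n_b|\ne1$, we obtain \eqref{eq:theta}.

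(b) The matrix $D$ sends the basis vectors of $V_j$ to vectors $x^{(j-1)/2}e_a$. Together with \eqref{eq:theta}, this gives the formula for $Q_\ell$ and shows that $LV_j\subseteq V_{>j+1}$. Hence $L^\ell$ maps $\ker Q_\ell\oplus V_{>-\ell}$ into $V_{>\ell}$, so that
\[
\rank L^\ell\le\dim V_{\le-\ell}-\dim\ker Q_\ell+\dim V_{>\ell}.
\]
A count in each Jordan block gives $\dim V_{\le-\ell}+\dim V_{>\ell}=\rank S^\ell$.
\end{proof}

For stable $S$, divide the occurring block sizes into maximal progressions $m,m+2,\dots,m+2d$. The set of all indices $a$ whose sizes lie in one progression will be called a \emph{run}. A run is even or odd according to the parity of $m$. Matrices in $\mathcal T$ are block diagonal with respect to the runs. The next proposition determines the signs inside a run.

\begin{proposition}\label{prop:runs}
Let $(S,K)$ be minimal and $r=\bl(S)$. Then $S$ is stable, and the following hold.
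\begin{enumerate}
\item[(a)] After an arbitrarily small change of $K$, the pair has a presentation \eqref{eq:theta} in which $\Theta$ has $r$ distinct eigenvalues.
\item[(b)] The sign $s_a$ is constant on every run.
\item[(c)] If there is only one run and it is even, then $r=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first note that
\begin{equation}\label{eq:allstable}
L=\alpha S+\beta K\text{ is stable whenever }(\alpha,\beta)\in\RR^2\setminus\{0\}\text{ and }\bl(L)\le r .
\end{equation}
Otherwise, apply Lemma \ref{lem:unstable} to $(L,-\beta S+\alpha K)$ and undo the linear substitution. This gives pairs $(S',K')$ arbitrarily close to $(S,K)$ whose pencil has a member with fewer than $r$ blocks. Then $\bl(S'+tK')<r$ for small real $t\ne0$, which contradicts minimality. In particular, $S$ is stable.

Consider a run with sizes $m,m+2,\dots,m+2d$. For $0\le k\le d$, let $U_k\subseteq\CC^r$ be spanned by the $e_a$ with $a$ in this run and $n_a\ge m+2k$. Then $\Theta U_k\subseteq U_{k-1}$ for $k\geq 1$. Let $q_k(\alpha,\beta)$ be the restriction to $U_k$ of the Hermitian form with matrix $\Sigma(\alpha I+\beta\Theta)^{m+2k-1}$. It is an orthogonal summand of $Q_{m+2k-1}(\alpha,\beta)$.

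\smallskip
\emph{Step 1: a generic choice of $\Theta$.}
Let $\Theta'\in\mathcal T$ be close to $\Theta$, with $\Sigma\Theta'$ Hermitian. Replacing $Y$ by $Y+xD^{-1}(\Theta'-\Theta)D\in\MM_r(\cO)$ gives a presentation that satisfies \eqref{eq:theta} with $\Theta'$. The induced map sends each $V_j$ into $V_{>j+1}$, so it is nilpotent. We obtain a nearby pair, which is again minimal. The admissible $\Theta'$ form an open subset of a real form of $\mathcal T$. We may therefore assume that $\Theta$ avoids any given proper algebraic subset of $\mathcal T$. This proves (a).

For a run and $k\ge1$, let $\varphi(\Theta)$ be the principal minor of $\Theta^{m+2k-1}$ that belongs to $U_k$. We claim that we may also assume, for all runs and all $k\geq1$, that
\begin{equation}\label{eq:generic}
\varphi(\Theta-\theta I)\ne0\quad\text{for every eigenvalue $\theta$ of $\Theta$.}
\end{equation}
As a polynomial on $\mathcal T$, the determinant is the product of the determinants of the diagonal blocks. Each of these is irreducible. Indeed, it is linear and homogeneous in every row and column, so in a factorization all variables of a row or column belong to one factor. If the run is ordered by size, the block has variables in all tridiagonal positions, and these connect all its rows and columns.

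Now take for each diagonal block the Laplacian matrix of a path. It is positive semidefinite, and its kernel is spanned by the all-ones vector, which is not in $U_k$. At this point of $\mathcal T$ every irreducible factor of $\det$ vanishes and $\varphi$ does not. Thus $\{\det=\varphi=0\}$ has codimension at least two. Its translates by the matrices $\theta I$ lie in a proper algebraic subset, and the claim follows.

\smallskip
\emph{Step 2: for $k\ge1$, the form $q_k(\alpha,\beta)$ is nondegenerate on $\RR^2\setminus\{0\}$, and so has constant inertia.}
If $\alpha I+\beta\Theta$ is singular, nondegeneracy follows from \eqref{eq:generic}. Otherwise let $L=\alpha S+\beta K$. The cokernel of $L$ is a quotient of the cokernel of $\alpha xI+\beta Y$ on $G^{-1}\cO^r$. Hence
\[
\bl(L)\le\ord\det(\alpha xI+\beta Y)=r,
\]
and $L$ is stable by \eqref{eq:allstable}. Lemma \ref{lem:graded}, applied to the pair $(L,S)$, gives $\rank S^\ell\le\rank L^\ell$. By \eqref{eq:rank}, every $Q_\ell(\alpha,\beta)$ is nonsingular.

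\smallskip
\emph{Step 3: even runs.}
If $m$ is even, then $q_d(1,0)$ is definite and $q_d(-1,0)=-q_d(1,0)$. Step 2 forces $d=0$, so (b) holds for this run by stability. Suppose that it is the only run and $r\ge2$. Then $\Sigma=\pm I$ and $\Theta$ is Hermitian with distinct eigenvalues. Choose $\alpha$ such that $\alpha I+\Theta$ is nonsingular and indefinite. For $L=\alpha S+K$ we have $L^m=0$, and $[u,L^{m-1}u]$ takes both signs. So $L$ has blocks of size $m$ with both signs. But $L$ is stable, as seen in Step 2. This proves (c).

\smallskip
\emph{Step 4: odd runs.}
Let $m$ be odd, and suppose that the sign is not constant on the run. Replacing $B$ by $-B$ if necessary, we find $k\ge1$ such that the sizes $m+2k,\dots,m+2d$ have sign $+1$ and the size $m+2k-2$ has sign $-1$. Put $\ell=m+2k-1\geq2$ and $\kappa=\dim U_k$.

By Step 2, $q_k(\alpha,\beta)$ is always positive definite. Furthermore, $q_{k-1}(\alpha,\beta)$ always has at most $\kappa$ positive squares. For $k\ge2$ this follows from Step 2. For $k=1$ it holds because $q_0(\alpha,\beta)$ is the pullback of $q_0(1,0)$ under the map $(\alpha I+\beta\Theta)^{(m-1)/2}$ of $U_0$.

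Choose $(\alpha,\beta)$ on the unit circle where $\det q_k$ is smallest, and put $\Lambda=\alpha I+\beta\Theta$ and $\Lambda'=-\beta I+\alpha\Theta$. Let $u_1,\dots,u_\kappa$ be a basis of $U_k$ that is orthonormal for $q_k(\alpha,\beta)$. Let $\Gamma_j$ be the Gram matrix of the Hermitian form $\Sigma\Lambda^{\ell-j}(\Lambda')^j$ in this basis. With respect to $q_{k-1}(\alpha,\beta)$, the vectors $\Lambda u_i$ and $\Lambda'u_i$ have the Gram matrix
\[
\begin{bmatrix}I_\kappa&\Gamma_1\\\Gamma_1&\Gamma_2\end{bmatrix}.
\]
It has at most $\kappa$ positive eigenvalues, so $\Gamma_2-\Gamma_1^2$ is negative semidefinite. Now
\[
\log\frac{\det q_k(\alpha-t\beta,\beta+t\alpha)}{\det q_k(\alpha,\beta)}
=t\,\ell\tr\Gamma_1+\frac{t^2}{2}\Big(\ell(\ell-1)\tr\Gamma_2-\ell^2\tr(\Gamma_1^2)\Big)+O(t^3),
\]
and the coefficient of $t^2$ is at most $-\frac\ell2\tr(\Gamma_1^2)\le0$. On the other hand, $\det q_k$ is homogeneous of degree $\ell\kappa$. By the choice of $(\alpha,\beta)$, the left-hand side is at least $\frac{\ell\kappa}2\log(1+t^2)$ for all real $t$. This contradiction proves (b).
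\end{proof}

It remains to compare different runs. The \emph{lowest run} is the one that contains the smallest block size.

\begin{proposition}\label{prop:merge}
Let $(S,K)$ be minimal, and assume that $S$ has at least two runs. Then all runs are odd and have the same sign.
\end{proposition}

\begin{proof}
Suppose not, and let $\nu$ be the smallest block size. If $\nu$ is even, mark any run other than the lowest one. If $\nu$ is odd, mark a run that is even or whose sign is opposite to that of the lowest run. We shall construct pairs that tend to a minimal pair with $r=\bl(S)$ blocks but have fewer than $r$ blocks themselves.

\smallskip
\emph{Step 1: diagonalizing the presentation.}
By Proposition \ref{prop:runs}, we may take a presentation \eqref{eq:theta} in which $\Theta$ is Hermitian with distinct eigenvalues $t_1,\dots,t_r$. The spectral projector $\pi_i$ for $t_i$ is supported on one run, and we say that $t_i$ belongs to that run.

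The characteristic polynomial of $Y/x$ has coefficients in $\cO$ by \eqref{eq:theta}. They are real series because $Y^\dagger=GYG^{-1}$. Its roots are therefore real series $\theta_i\in\cO$ with $\theta_i(0)=t_i$. The spectral projectors $\Pi_i$ of $Y$ are matrices of Laurent series with $\Pi_i^\dagger G=G\Pi_i$ and $D\Pi_iD^{-1}=\pi_i+O(x^{1/2})$.

Each $\Pi_i\cO^r$ is a free $\cO$-module of rank one. Choose $v\in\CC^r$ such that $v_i=\Pi_iv$ generates it for every $i$; this excludes only finitely many hyperplanes. Then $\cO^r\subseteq\bigoplus_i\cO v_i$, so $C=[v_1\ \cdots\ v_r]^{-1}$ has entries in $\cO$. With $\mathbf 1=(1,\dots,1)^T$ we have
\begin{equation}\label{eq:diag}
Cv=\mathbf 1,\qquad Y=C^{-1}\diag(x\theta_i)\,C,\qquad G=C^\dagger\diag(h_i)\,C,
\end{equation}
where $h_i=v_i^\dagger Gv_i$ is a real series. Write $h_i=c_ix^{\nu_i}+\cdots$ with $c_i\ne0$. Then
\begin{equation}\label{eq:n}
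n=\nu_1+\dots+\nu_r+2\ord\det C.
\end{equation}

From $h_i=v^HD\Sigma(\pi_i+O(x^{1/2}))Dv$ we see that $\nu_i\ge\nu$, and that $\nu_i>\nu$ unless $t_i$ belongs to the lowest run. The set
\[
\cI=\{i:\nu_i=\nu\}
\]
is nonempty by \eqref{eq:diag}, because $G$ has an entry of order $\nu$.

Next write $Dv_i=x^\gamma(u+o(1))$ with $u\ne0$. Then $\Theta u=t_iu$, so $u$ is supported on the run of $t_i$. If $u_a\neq0$, then $2\gamma\equiv n_a$ modulo $2$. Since $h_i=x^{2\gamma}(u^H\Sigma u+o(1))$, the exponent $\nu_i$ has the parity of this run and $c_i$ has its sign.

Fix $j$ such that $t_j$ belongs to the marked run, so that $j\notin\cI$. Put
\[
b_i=\frac{c_i}{(t_i-t_j)^\nu}\quad(i\ne j),\qquad
\zeta_k=\sum_{i\in\cI}\frac{b_i}{t_i-t_k}\quad(k\notin\cI).
\]
We may assume that
\begin{equation}\label{eq:nonzero}
\sum_{i\in\cI}b_i\ne0\qquad\text{and}\qquad\zeta_k\ne0\quad\text{for all }k\notin\cI.
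\end{equation}
To achieve this, multiply the $h_i$ in \eqref{eq:diag} by suitable real constants close to $1$. The matrix $Y$ is still nilpotent on the new space $V(G)$, since $Y^N=x^NC^{-1}\diag(\theta_i^N)C$. By Lemma \ref{lem:cont}, the new presentation belongs to a nearby pair, which is minimal with $r$ blocks. From now on we no longer use that $G$ is diagonal.

\smallskip
\emph{Step 2: a rank-one perturbation.}
For $k\notin\cI$ let $d_k=\nu_k-\nu$ if $k\ne j$, and let $d_j=\nu_j$. For small real $\varepsilon\ne0$ define $w\in\RR^r$ by
\begin{equation}\label{eq:w}
\begin{gathered}
w_i=\varepsilon b_i\quad(i\in\cI),\qquad
w_k=\varepsilon b_k(-\varepsilon\zeta_k)^{d_k}\quad(k\notin\cI,\ k\neq j),\\
w_j^{\nu+1}=\varepsilon c_j(-\varepsilon\zeta_j)^{\nu_j}.
\end{gathered}
\end{equation}
The choice of the marked run ensures that the last equation has a \emph{real} solution. This is clear if $\nu$ is even. If $\nu$ is odd and $\nu_j$ is even, we restrict $\varepsilon$ to have the sign of $c_j$. If both are odd, then $\zeta_j=\sum_{i\in\cI}c_i(t_i-t_j)^{-\nu-1}$ has the sign of the lowest run and $c_j$ has the opposite sign, so the right-hand side is positive. All $w_k$ are nonzero, and $w_k=o(\varepsilon)$ for $k\notin\cI$ because $\nu_k>\nu$.

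Put $W=\diag(w_i)$ and $Z=\diag(x\theta_i)+\mathbf 1w^T$. Then $WZ$ is symmetric and
\begin{equation}\label{eq:det}
\det(Z-x\theta_kI)=w_kx^{r-1}\prod_{i\ne k}(\theta_i-\theta_k).
\end{equation}
For $1\le k\le r$ let $X_k=xw_k(Z-x\theta_kI)^{-1}$. Multiplication by $Z-x\theta_kI$ verifies the formula
\begin{equation}\label{eq:X}
X_k=x\,e_ke_k^T+\sum_{i\ne k}\frac{(w_ke_i-w_ie_k)(e_i-e_k)^T}{\theta_i-\theta_k}.
\end{equation}
Thus $X_k\in\MM_r(\cO)$, and $X_k\to xe_ke_k^T$ as $\varepsilon\to0$. For $k\notin\cI$, the real matrix $X_k(0)/\varepsilon$ tends to a matrix of rank one with trace $\zeta_k\ne0$. Hence $X_k(0)$ has a real eigenvalue $z_k=\varepsilon\zeta_k+o(\varepsilon)$. Define
\begin{equation}\label{eq:F}
F=\varepsilon^{-1}W(Z-x\theta_jI)^\nu\prod_{k\notin\cI}(I-X_k/z_k)^{d_k}\ \in\MM_r(\cO).
\end{equation}
Each $\det(I-X_k/z_k)$ vanishes at $x=0$. Together with \eqref{eq:det}, this gives
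\begin{equation}\label{eq:ordF}
\ord\det F\ge\nu(r-1)+\sum_{k\notin\cI}d_k=\nu_1+\dots+\nu_r.
\end{equation}

\smallskip
\emph{Step 3: the limit of $F$.}
We claim that $F\to\diag(g_i)$ coefficientwise, where
\[
g_i=b_ix^{\nu_i}(\theta_i-\theta_j)^\nu\quad(i\ne j),\qquad g_j=c_jx^{\nu_j}.
\]
Fix a disc $|x|\le\delta$ on which the $\theta_i$ are holomorphic and take pairwise distinct values. By \eqref{eq:X}, $F$ is holomorphic on this disc. By Cauchy's formula it suffices to prove uniform convergence on the circle $|x|=\delta$. The estimates below are uniform on that circle, and $\sim$ means that the quotient tends to $1$.

On the circle, $Z$ has distinct eigenvalues $y_i\to x\theta_i$. By \eqref{eq:det} they differ from all $x\theta_k$, and they satisfy $\sum_kw_k/(y_i-x\theta_k)=1$. Hence $y_i-x\theta_i\sim w_i$. An eigenvector for $y_i$ is
\[
p_i=e_i+\sum_{k\ne i}\frac{y_i-x\theta_i}{y_i-x\theta_k}\,e_k .
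\]
So $P=[p_1\ \cdots\ p_r]\to I$ and $p_i^TWp_i=w_i+O(w_i^2)\sim w_i$. Since $WZ$ is symmetric, $p_i^TWp_k=0$ for $i\ne k$. Therefore $P^TFP$ is diagonal, with entries
\[
\varepsilon^{-1}(p_i^TWp_i)(y_i-x\theta_j)^\nu\prod_{k\notin\cI}\Big(1-\frac{xw_k}{z_k(y_i-x\theta_k)}\Big)^{d_k}.
\]
A bracket with $k\ne i$ tends to $1$, because $w_k/z_k\to0$. A bracket with $k=i$ is $\sim-x/(\varepsilon\zeta_i)$. The $i$th entry is thus asymptotic to
\[
\begin{cases}
\varepsilon^{-1}w_i\,x^\nu(\theta_i-\theta_j)^\nu&\text{if }i\in\cI,\\[2pt]
\varepsilon^{-1}w_i\,x^\nu(\theta_i-\theta_j)^\nu\big(-x/(\varepsilon\zeta_i)\big)^{d_i}&\text{if }i\notin\cI,\ i\ne j,\\[2pt]
\varepsilon^{-1}w_j^{\nu+1}\big(-x/(\varepsilon\zeta_j)\big)^{\nu_j}&\text{if }i=j.
\end{cases}
\]
By \eqref{eq:w}, this equals $g_i$ in each case. The claim follows.

\smallskip
\emph{Step 4: the new pair.}
The series $g_k$ and $h_k$ have the same leading term. Hence
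\[
E=I+\sum_{k=1}^r\frac{h_k/g_k-1}{x}\,X_k
\]
lies in $\MM_r(\cO)$ and tends to $\diag(h_k/g_k)$. It is invertible over $\cO$ for small $\varepsilon$. Put
\[
G_\varepsilon=C^\dagger FEC,\qquad Y_\varepsilon=C^{-1}ZC=Y+vw^TC .
\]
These matrices have entries in $\cO$ and tend coefficientwise to $G$ and $Y$. Both $FE$ and $FEZ$ are $W$ times a rational function of $Z$ whose coefficients are real series, so they are real and symmetric. Thus $(G_\varepsilon,Y_\varepsilon)$ is a presentation for small $\varepsilon$. By \eqref{eq:n} and \eqref{eq:ordF}, $\ord\det G_\varepsilon\ge n$.

Next we check that $Y_\varepsilon^\dagger$ is nilpotent on $\coker G_\varepsilon$. The exact sequences
\[
0\to\coker\Psi\xrightarrow{\ \Phi\ }\coker\Phi\Psi\to\coker\Phi\to0
\]
filter $\coker G_\varepsilon$ by the cokernels of the factors of $G_\varepsilon$. The filtration is invariant, because $Y_\varepsilon^\dagger C^\dagger=C^\dagger Z^T$, $Z^TW=WZ$, $ZC=CY_\varepsilon$, and the remaining factors commute with $Z$. The factors $\varepsilon^{-1}W$ and $E$ have zero cokernel. On the other cokernels the induced maps are as follows.
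\begin{enumerate}
\item[(i)] On $\coker C^\dagger$, the matrix $Y_\varepsilon^\dagger=Y^\dagger+C^\dagger wv^H$ acts as $Y^\dagger$.
\item[(ii)] On $\coker(Z-x\theta_jI)$, the matrix $Z$ acts as $x\theta_j$.
\item[(iii)] On $\coker(I-X_k/z_k)$, it acts as $x(\theta_k+w_k/z_k)$, since $(Z-x\theta_kI)X_k=xw_kI$.
\item[(iv)] On $\coker C$, the matrix $Z=\diag(x\theta_i)+Cvw^T$ acts as $\diag(x\theta_i)$.
\end{enumerate}
In each case, high powers of the resulting matrix are divisible by arbitrarily high powers of $x$. So all induced maps are nilpotent.

By Lemma \ref{lem:cont}, $(G_\varepsilon,Y_\varepsilon)$ presents a pair $(S_\varepsilon,K_\varepsilon)\in\cC(B)$ that tends to our minimal pair. The cokernel of $S_\varepsilon$ is $\CC^r/G_\varepsilon(0)\CC^r$, and $Y_\varepsilon(0)^H$ acts nilpotently on it. But
\[
\tr Y_\varepsilon(0)=\tr Z(0)=\varepsilon\sum_{i\in\cI}b_i+o(\varepsilon)\ne0
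\]
by \eqref{eq:nonzero}. Hence $G_\varepsilon(0)\ne0$ and $\bl(S_\varepsilon)<r$, which contradicts minimality.
\end{proof}

The main theorem now follows quickly.

\begin{theorem}\label{thm:main}
Let $B\in\Gl_n(\CC)$ be Hermitian with inertia $(p,q)$. Every $A\in\cN_0(B)$ has at least $\rho(B)=\max\{1,|p-q|\}$ Jordan blocks. The matrices with $\bl(A)=\bl(S_A)=\rho(B)$ form an open and dense subset of $\cN_0(B)$.
\end{theorem}

\begin{proof}
The minimum of $\bl$ on the complex pencil of $S_A$ and $K_A$ is attained at a real ratio. By \eqref{eq:lower} it is at least $\rho(B)$, so $\bl(A)\ge\rho(B)$. Each of the conditions $\bl(A)=\rho(B)$ and $\bl(S_A)=\rho(B)$ is therefore open, by semicontinuity.

Let $(S,K)$ be minimal. By Propositions \ref{prop:runs} and \ref{prop:merge}, either $S$ has a single block, or all its blocks have odd size and the same sign. Thus $\bl(S)=\rho(B)$. For all but finitely many real $t$, the matrix $S-itK\in\cN_0(B)$ also has $\rho(B)$ blocks. Letting $t\to1$ and recalling that minimal pairs are dense completes the proof.
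\end{proof}

\subsection{Genericity of the Toeplitz form}

Let $N\in\MM_n(\RR)$ be the nilpotent upper triangular Jordan block. It is $R_n$-selfadjoint.

\begin{theorem}\label{thm:toeplitz}
Let $n\ge2$. The matrices $A\in\cN_0(R_n)$ with $S_A^{n-1}\ne0$ form an open and dense subset of $\cN_0(R_n)$. They are exactly the matrices for which there is a perplectic $P$ with
\begin{equation}\label{eq:toeplitz}
P^{-1}AP=sN+i\sum_{k=1}^{n-1}a_kN^k
=\begin{bmatrix}0&s+ia_1&ia_2&\cdots&ia_{n-1}\\&0&s+ia_1&\ddots&\vdots\\&&\ddots&\ddots&ia_2\\&&&0&s+ia_1\\&&&&0\end{bmatrix},
\end{equation}
where $a_1,\dots,a_{n-1}\in\RR$ and $s=\pm1$, with $s=1$ for odd $n$. The numbers $s,a_1,\dots,a_{n-1}$ are uniquely determined by $A$.
\end{theorem}

\begin{proof}
Since $\rho(R_n)=1$, the first statement follows from Theorem \ref{thm:main}. Let $S=S_A$ have one block, with generator $f$ and sign $s$ as in Theorem \ref{thm:glr}. For odd $n$, the sign $s$ equals the signature of $R_n$, which is $1$. Put $P=[(sS)^{n-1}f\ \cdots\ sSf\ \ f]$. Then $P^HR_nP=s^nR_n=R_n$ and $P^{-1}SP=sN$. The matrix $P^{-1}K_AP$ is nilpotent, selfadjoint and commutes with $N$. So it is a real polynomial in $N$ without constant term, which gives \eqref{eq:toeplitz}. Conversely, \eqref{eq:toeplitz} is nilpotent and normal with selfadjoint part $sN$.

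The number $s$ is the sign of the semidefinite form $[u,S_A^{n-1}u]$. A perplectic similarity between two matrices \eqref{eq:toeplitz} therefore preserves $s$ and commutes with $N$. Hence the two matrices are equal.
\end{proof}

Normal matrices with Toeplitz blocks were classified by Gohberg and Reichstein \cite{GR2}. The new assertion in Theorem \ref{thm:toeplitz} is the density.

\subsection{Several prescribed eigenvalues}\label{ss:spectrum}

For a $B$-normal matrix $A$, the space $\CC^n$ is the direct sum of the joint root subspaces
\[
V_{\lambda\mu}=\ker(A-\lambda I)^n\cap\ker(A^\star-\bar\mu I)^n .
\]
The space $V_{\lambda\mu}$ is paired nondegenerately with $V_{\mu\lambda}$ and is orthogonal to the others. If the characteristic polynomial of $A$ is fixed, the projectors onto these spaces are fixed polynomials in $A$ and $A^\star$. So the dimensions of the $V_{\lambda\mu}$ and the signatures of the $V_{\lambda\lambda}$ are locally constant.

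We say that $A$ is \emph{of Toeplitz type} if it has a single Jordan block on every nonzero $V_{\lambda\mu}$. Then $A$ and $A^\star$ are simultaneously similar to direct sums of triangular Toeplitz matrices.

\begin{theorem}\label{thm:spectrum}
Let $B\in\Gl_n(\CC)$ be Hermitian. A $B$-normal matrix $A$ is a limit of $B$-normal matrices of Toeplitz type with the same characteristic polynomial if and only if every $V_{\lambda\lambda}$ has signature $0$ or $\pm1$.
\end{theorem}

\begin{proof}
Necessity follows from the local constancy of the signatures and the lower bound in Theorem \ref{thm:main}. For sufficiency, we perturb $A$ on each orthogonal summand. On $V_{\lambda\lambda}$ we apply Theorem \ref{thm:main} to $A-\lambda I$. On $V_{\lambda\mu}\oplus V_{\mu\lambda}$, $\lambda\ne\mu$, dual bases give $A=(\lambda I+N_1)\oplus(\mu I+N_2^H)$ with $N_1,N_2$ nilpotent, and normality means $N_1N_2=N_2N_1$. The complex variety of such pairs is irreducible \cite{Bar}. The pairs in which both matrices have one block form a nonempty Zariski open subset, which is therefore dense in the Euclidean topology.
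\end{proof}

When the signature condition fails, the generic matrices can have many invariants. The block shape in the following example is familiar from the study of indecomposable normal matrices \cite{GR1,Ho}. What matters here is that it persists under all small normal perturbations that keep the eigenvalues.

\begin{theorem}\label{thm:wild}
Let $n=6k$, and let $\mathcal M$ be the set of $R_n$-normal matrices with characteristic polynomial $z^{4k}(z-1)^{2k}$. Let $\mathcal F\subseteq\MM_n(\CC)$ be semialgebraic. If the matrices in $\mathcal M$ that are perplectically similar to an element of $\mathcal F$ are dense in $\mathcal M$, then $\dim_\RR\mathcal F\ge n^2/36$.
\end{theorem}

\begin{proof}
Let $\Gamma_0,\Gamma_1,\Gamma_2\in\MM_k(\CC)$ be Hermitian matrices such that $\left[\begin{smallmatrix}\Gamma_0&\Gamma_1\\\Gamma_1&\Gamma_2\end{smallmatrix}\right]$ is positive definite. Write its positive square root as $[a\ \ b]$, with $a,b$ of size $2k\times k$. Put
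\[
B_0=\begin{bmatrix}0&0&I_k\\0&I_{2k}&0\\I_k&0&0\end{bmatrix},\quad
S_0=\begin{bmatrix}0&a^H&0\\0&0&a\\0&0&0\end{bmatrix},\quad
K_0=\begin{bmatrix}0&b^H&0\\0&0&b\\0&0&0\end{bmatrix}.
\]
Then $(S_0,K_0)\in\cC(B_0)$. We may replace $R_n$ by the congruent matrix $B_0\oplus(-I_{2k})$, so that $A_0=(S_0-iK_0)\oplus I_{2k}$ lies in $\mathcal M$.

Let $A\in\mathcal M$ be close to $A_0$. Its space $V_{00}$ has inertia $(3k,k)$. Let $S,K$ be the restrictions of $S_A,K_A$ to $V_{00}$, and take orthogonal complements inside $V_{00}$. On an indefinite space, a commuting nilpotent selfadjoint pair has a common neutral null vector: unless both maps vanish, take a common null vector in the sum of their ranges. By induction there is an invariant neutral subspace $\cL\subset V_{00}$ of dimension $k$. Since $\cL^\perp/\cL$ is definite, $S$ and $K$ map $\cL^\perp$ into $\cL$.

For $A=A_0$, the vector $S_0u$ is neutral only if the third block of $u$ vanishes. So $\cL$ must be the first coordinate block. By compactness of the Grassmannian, $\cL$ is close to this block whenever $A$ is close to $A_0$. Let $\cE$ be the image of the third coordinate block under the projector onto $V_{00}$. It is a complement of $\cL^\perp$. On $\cE$ write $S=Z_1+a'$ and $K=Z_2+b'$, where $Z_1,Z_2$ take values in $\cE$ and $a',b'$ in $\cL^\perp$. Commutativity gives $a'Z_2\equiv b'Z_1$ modulo $\cL$. By continuity, $[a'\ \ b']$ has a positive definite Gram matrix, so it is injective modulo $\cL$. Thus $Z_1=Z_2=0$.

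Consequently $S^2$, $SK$ and $K^2$ map $V_{00}$ into $\cL$. The forms $[u,S^2v]$, $[u,SKv]$ and $[u,K^2v]$ descend to $V_{00}/\cL^\perp$, and $\cL^\perp$ is the radical of the first one. Let $\Gamma(A)\in\RR^{3k^2}$ be the triple of their Gram matrices in the projected standard basis of $\cE$. The perplectic similarity class of $A$ determines $\Gamma(A)$ up to simultaneous congruence, that is, up to a set of dimension at most $2k^2$.

The map $\Gamma$ is continuous and semialgebraic near $A_0$. By the construction above, its image contains an open subset of $\RR^{3k^2}$. The matrices near $A_0$ that are perplectically similar to an element of $\mathcal F$ are dense and form a semialgebraic set, so their image has dimension $3k^2$. Hence $3k^2\le\dim_\RR\mathcal F+2k^2$.
\end{proof}

In particular, a finite list of zero patterns that is generic for $\mathcal M$ must contain a pattern with at least $n^2/72$ free entries. The $X$-form has $2n$.

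\subsection{An application to real map germs}\label{ss:germs}

Let $(f,g):(\RR^2,0)\to(\RR^2,0)$ be analytic, and assume that the ideal $\mathfrak a=(f,g)$ of $\RR[[x,y]]$ has finite colength $n$. By the theorem of Eisenbud, Levine and Khimshiashvili \cite{EL,Kh}, the algebra $Q=\RR[[x,y]]/\mathfrak a$ has a linear functional $\phi$ such that the form $\phi(uv)$ is nondegenerate and its signature is the local degree $\deg(f,g)$.

Ideals of colength $n$ contain $(x,y)^n$, and we take their limits in the Grassmannian of $\RR[[x,y]]/(x,y)^n$. The \emph{order} of an ideal is the smallest order of its elements. Ideals of order one are called \emph{curvilinear}.

\begin{corollary}
Let $\rho=\max\{1,|\deg(f,g)|\}$. Then $\mathfrak a$ is a limit of ideals of $\RR[[x,y]]$ of colength $n$ and order $\rho$, and it is not a limit of such ideals of smaller order. In particular, it is a limit of real curvilinear ideals if and only if $|\deg(f,g)|\le1$.
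\end{corollary}

\begin{proof}
Give $Q\otimes\CC$ the Hermitian form $\phi(\bar uv)$. Multiplication by $x$ and by $y$ is a commuting nilpotent selfadjoint pair $(S,K)$.

Let $\mathfrak a'$ be a real ideal of colength $n$ close to $\mathfrak a$. A fixed complement of $\mathfrak a$ is also a complement of $\mathfrak a'$. So $\phi$ defines a functional on the new quotient, whose form is nondegenerate with the same signature. Multiplication by a generic real linear form is selfadjoint on this quotient, and the dimension of its cokernel is at most the order of $\mathfrak a'$. By \eqref{eq:lower}, this order is at least $\rho$.

By Theorem \ref{thm:main}, there are commuting nilpotent selfadjoint pairs $(S',K')\to(S,K)$ with $\bl(S')=\rho$. The vector $1$ is still cyclic for them. Hence
\[
\{h\in\CC[[x,y]]:h(S',K')=0\}=\{h\in\CC[[x,y]]:h(S',K')1=0\}
\]
is an ideal of colength $n$ that tends to $\mathfrak a\otimes\CC$. It is invariant under conjugation, because $h(S',K')^\star=\bar h(S',K')$. So it comes from a real ideal $\mathfrak a'$. The colength of $\mathfrak a'+(x)$ is $\bl(S')=\rho$. Thus $\mathfrak a'$ contains an element congruent to $y^\rho$ modulo $x$, and its order is at most $\rho$.
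\end{proof}

The obstruction is the easy half of this corollary, and the failure of Brian\c{c}on's theorem over $\RR$ is due to Iarrobino \cite{Ia}. The new half is the existence of the deformation.

\section{A generic canonical form for nilpotent $J_{2m}$-normal matrices}\label{s:symp}

As in \cite[Sec.\,4]{CS1}, let $U=I_m\oplus(-iR_m)$. This matrix is unitary and satisfies $U^H(iR_{2m})U=J_{2m}$. Hence $A\mapsto U^HAU$ respects adjoints. It maps the $R_{2m}$-normal matrices homeomorphically onto the $J_{2m}$-normal ones, and the perplectic matrices onto the symplectic ones. For $n=2m$, write the matrix \eqref{eq:toeplitz} as $\left[\begin{smallmatrix}T_1&T_2\\0&T_1\end{smallmatrix}\right]$ with $m\times m$ Toeplitz blocks.

\begin{theorem}\label{thm:symp}
The nilpotent $J_{2m}$-normal matrices $A$ with $(A+A^\star)^{2m-1}\ne0$ form an open and dense subset of all nilpotent $J_{2m}$-normal matrices. Each of them is symplectically similar to exactly one matrix
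\[
\begin{bmatrix}T_1&-iT_2R_m\\0&T_1^T\end{bmatrix}
\]
with parameters $s=\pm1$ and $a_1,\dots,a_{2m-1}\in\RR$. Its diagonal blocks are triangular Toeplitz matrices, and its upper right block is a Hankel matrix.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:toeplitz} to $UAU^H$ and transform back, using $R_mT_1R_m=T_1^T$.
\end{proof}

Theorems \ref{thm:spectrum} and \ref{thm:wild} carry over in the same way, with signatures taken for the Hermitian matrix $-iJ_{2m}$.

\section{Conclusion}\label{s:conc}

For a nondegenerate Hermitian scalar product of inertia $(p,q)$, a generic nilpotent normal matrix has $\max\{1,|p-q|\}$ Jordan blocks, the smallest number that the signature permits. For the perplectic and symplectic scalar products this gives generic canonical forms with a single Jordan block, which complement the forms of \cite{CS1} for diagonalizable matrices. With several prescribed eigenvalues, approximation by matrices of Toeplitz type is possible exactly when every space $V_{\lambda\lambda}$ has signature $0$ or $\pm1$. Without this condition, a generic semialgebraic form may need quadratically many parameters. For $|p-q|\ge2$ we have determined the generic number of blocks, but not the list of block sizes that occur on open sets.

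\end{document}
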